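# Existence of weighted low-rank approximations and removal of the barrier sets for gap-free patterns of missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

When some weights vanish, the Weighted Low-Rank Approximation (WLRA) problem may have no solution, and its variable projection functional is discontinuous on so-called barrier sets. We study both difficulties for *gap-free* weights, for which the positive weights of each column occupy consecutive rows. Monotone dropout, banded patterns and uninterrupted feature tracks are of this type.

For every gap-free weight matrix and every rank, we prove that the real WLRA problem has a solution for all data outside a proper algebraic subset. It has a solution for all data if and only if the pattern avoids one explicit triangular configuration. The hypothesis cannot be relaxed to one gap per column: at rank two, we give such a pattern with an open set of unsolvable data.

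The proof replaces the Grassmann manifold by a compact manifold of the same dimension, on which the functional is analytic. For gap-free weights and almost all data, it also gives a way out of the barrier sets. Finitely many descent phases, each run to convergence and followed by a random change of representation, almost surely reach a stationary point with finite factors.

## 1 Introduction

Consider a real $p\times n$ data matrix $\mathbf X$, a matrix $\mathbf W$ of nonnegative weights of the same shape, and an integer $1\le k<p$. The WLRA problem is

$$
\min_{\mathbf Y\in\mathbb R^{p\times n}_{\le k}}\ \varphi(\mathbf Y)=\frac12\sum_{i,j}\mathbf W_{ij}(\mathbf X_{ij}-\mathbf Y_{ij})^2, \tag{P0}
$$

where $\mathbb R^{p\times n}_{\le k}$ is the set of matrices of rank at most $k$. A zero weight marks a missing value. Variable projection methods [7] write $\mathbf Y=\mathbf A\mathbf B$, with $\mathbf A\in\mathbb R^{p\times k}$, and minimize

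$$
\psi(\mathbf A)=\min_{\mathbf B\in\mathbb R^{k\times n}}\varphi(\mathbf A\mathbf B). \tag{VP1}
$$

They are among the most reliable solvers in practice [11]. Terray [1] develops them in detail and leaves two questions open for the case of missing values.

The first question is whether (P0) has a solution. Gillis and Glineur [2] and Tanner, Thompson and Vary [3] give data for which the infimum is not attained. For applications, what matters is whether such data are exceptional. Over the complex numbers they are, by a theorem of Qi, Michałek and Lim [4]. That theorem has no real counterpart, since a real cusp can be the nearest point to an open set of data. For real tensors, best approximations do fail to exist with positive probability [5]. For real matrices, Bernstein, Blekherman and Sinn [6] determine when generic data on a chordal bipartite pattern can be fitted *exactly*. This does not cover the overdetermined case, in which the residual is nonzero.

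The second question concerns the discontinuities of $\psi$. They arise where the rows of $\mathbf A$ observed by some column lose rank. Dai, Milenkovic and Kerman [8] showed that such points act as barriers to descent methods, and proposed a transfer step to cross them. Other remedies change the metric [9] or add a penalty [10], and hence change the problem. Terray [1, Section 7] asks whether barriers can be detected and escaped without regularization.

We answer both questions, at every rank, for gap-free weights. These arise whenever each column is a record which starts at some time, ends at another and is not interrupted. The records may overlap in any way, and the positive weights are arbitrary. For such weights we prove the following.

* The functional $\psi$ extends from a dense open set to an analytic function on a compact manifold of dimension $k(p-k)$, whose minimum is the infimum of (P0) (Theorem 3.1 and Corollary 3.1).
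* For almost all data, (P0) has a solution away from the barrier sets. If each column has at least $k$ observed entries, and any $k+1$ consecutive rows are observed together in at least $k$ columns, then for almost all data the solution is unique and every minimizing sequence converges to it (Theorem 4.1). Neither incoherence nor small noise is assumed.
* A solution exists for all data exactly when the pattern has no incomplete triangle of order $k+1$ (Theorem 4.2).
* For almost all data, a barrier at which descent has stalled can be left without increasing the cost (Theorem 5.1).

Theorem 4.3 shows that existence for almost all data fails at rank two if each column may have one gap.

The main idea is to attach a subspace to every interval of rows. The resulting families can be built in two directions. Building from long intervals to short ones shows that they form a smooth manifold. Building from short intervals to long ones shows that every fit has a representation at which the kernel of the Jacobian is as small as the geometry allows. Together, these two facts exclude cusps.

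Section 2 fixes the notation. Section 3 carries out the two constructions. Section 4 treats solvability, and Section 5 treats the escape from barrier sets. Section 6 discusses the scope of the results.

## 2 Definitions and preliminaries

### 2.1 Gap-free weights and partial matrices

An *interval* is a nonempty set $I=[a,b]=\{a,\dots,b\}\subseteq[1,p]$. If $|I|\ge2$, we put

$$
I^-=[a,b-1],\qquad I^+=[a+1,b],\qquad I^0=I^-\cap I^+ .
$$

We write $d_m=\min(k,m)$ and $d_I=d_{|I|}$. The restriction of a vector, a matrix or a subspace to the rows in $J$ is denoted by $\,\cdot\,|_J$.

**Definition 2.1.** Let $\Omega=\{(i,j):\mathbf W_{ij}>0\}$ and $\Omega_j=\{i:(i,j)\in\Omega\}$. The matrix $\mathbf W$ is *gap-free* if every $\Omega_j$ is an interval.

Except in Subsection 4.3, $\mathbf W$ is gap-free. The results also apply if this holds after a permutation of the rows or a transposition.

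A *partial matrix* is an element $\mathbf y\in\mathbb R^\Omega$, with columns $\mathbf y_j\in\mathbb R^{\Omega_j}$. We use the inner product $\langle\mathbf y,\mathbf z\rangle_{\mathbf W}=\sum_\Omega\mathbf W_{ij}\mathbf y_{ij}\mathbf z_{ij}$, and $\mathbf x=\mathbf X|_\Omega$ denotes the data. For each interval $I$, let

$$
S_I(\mathbf y)=\operatorname{span}\{\mathbf y_j|_I:\ \Omega_j\supseteq I\}\subseteq\mathbb R^I .
$$

By construction,

$$
S_I(\mathbf y)|_J\subseteq S_J(\mathbf y)\qquad\text{for }J\subseteq I. \tag{2.1}
$$

**Definition 2.2.** A matrix $\mathbf A\in\mathbb R^{p\times k}$ is *regular* if any $k$ consecutive rows are linearly independent. It is a *barrier point* if $\operatorname{rank}(\mathbf A|_{\Omega_j})<d_{\Omega_j}$ for some $j$.

The barrier sets of [1, Definition 3.2] consist of barrier points. A regular matrix is not a barrier point, and $\psi$ is analytic near it. We use three sets of partial matrices:

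$$
\begin{aligned}
\mathcal V^\circ&=\{(\mathbf A\mathbf B)|_\Omega:\ \mathbf A\text{ regular}\},\\
\mathcal V&=\{\mathbf Y|_\Omega:\ \operatorname{rank}\mathbf Y\le k\},\\
\mathcal Z&=\{\mathbf y:\ \dim S_I(\mathbf y)\le k\text{ for all }I\}.
\end{aligned}
$$

A column which is observed on a set of rows is observed on the smallest interval containing them. Hence $\mathbf y\in\mathcal Z$ if and only if all fully observed submatrices of $\mathbf y$ have rank at most $k$. The set $\mathcal Z$ is closed, and $\mathcal V^\circ\subseteq\mathcal V\subseteq\mathcal Z$. Problem (P0) has a solution if and only if $\mathbf x$ has a nearest point in $\mathcal V$.

### 2.2 Grassmann manifolds

We identify a subspace $U\subseteq\mathbb R^I$ with its Euclidean orthogonal projector $\mathbf P_U$. A tangent vector to the Grassmann manifold at $U$ is a linear map $\xi:U\to\mathbb R^I/U$. The velocity of a curve $U(t)$ is characterized by $\xi(\mathbf u(0))=\dot{\mathbf u}(0)+U$ for all smooth curves $\mathbf u(t)\in U(t)$.

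On matrices of a fixed rank, the pseudo-inverse is a rational function with a nonvanishing denominator [19]. The same is therefore true of the projectors onto the range and the null space.

### 2.3 Semialgebraic sets

We use the following standard facts [17, 18].

**(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** Semialgebraic maps do not increase dimension. The points whose fiber has dimension $\kappa$ form a semialgebraic set $B$, and if $B$ is nonempty its preimage has dimension $\dim B+\kappa$.

**(S3)** A nowhere dense semialgebraic subset of a semialgebraic manifold has smaller dimension. A semialgebraic subset of $\mathbb R^N$ has measure zero if and only if its dimension is less than $N$. It then lies in the zero set of a nonzero polynomial.

**(S4)** A smooth semialgebraic function on a semialgebraic manifold has finitely many critical values.

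## 3 A smooth form of the variable projection functional

### 3.1 The manifold of nested subspaces

**Definition 3.1.** Let $\mathcal M$ be the set of families $U=(U_I)$, indexed by all intervals, where $U_I$ is a subspace of $\mathbb R^I$ of dimension $d_I$ and

$$
U_I|_J\subseteq U_J\qquad\text{for }J\subseteq I. \tag{3.1}
$$

A regular matrix gives the family $U(\mathbf A)=(\operatorname{ran}\mathbf A|_I)_I$. Such families are called *regular*, and they form the set $\mathcal M^\circ$.

If $U_{[1,p]}$ is the range of a regular matrix $\mathbf A$, then (3.1) forces $U=U(\mathbf A)$. Thus $\mathcal M^\circ$ is open in $\mathcal M$, and it is a copy of a dense open subset of the Grassmann manifold $\mathrm{Gr}(p,k)$.

**Theorem 3.1.** *The set $\mathcal M$ is a compact, semialgebraic, analytic submanifold of dimension $k(p-k)$ of the product of the Grassmann manifolds, and $\mathcal M^\circ$ is dense in it. The tangent space at $U$ consists of the families $\xi=(\xi_I)$ such that*

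$$
\xi_J(\mathbf u|_J)=\xi_I(\mathbf u)|_J\quad\text{in }\mathbb R^J/U_J,\qquad\text{for }\mathbf u\in U_I,\ J\subseteq I. \tag{3.2}
$$

*Proof.* Condition (3.1) is polynomial in the projectors, so $\mathcal M$ is compact and semialgebraic.

*Coordinates.* Choose a basis matrix $\mathbf A_I$ of each $U_I$, with $\mathbf A_I=1$ when $|I|=1$. For $|I|=m\ge2$, there are unique matrices $\mathbf L_I,\mathbf R_I\in\mathbb R^{d_{m-1}\times d_m}$ with

$$
\mathbf A_I|_{I^-}=\mathbf A_{I^-}\mathbf L_I,\qquad \mathbf A_I|_{I^+}=\mathbf A_{I^+}\mathbf R_I . \tag{3.3}
$$

Since $\mathbf A_I$ has full column rank,

$$
\begin{bmatrix}\mathbf L_I\\ \mathbf R_I\end{bmatrix}\text{ has full column rank.} \tag{3.4}
$$

For $m\ge3$, restricting (3.3) to $I^0$ in the two possible ways gives

$$
\begin{bmatrix}\mathbf R_{I^-}&-\mathbf L_{I^+}\end{bmatrix}\begin{bmatrix}\mathbf L_I\\ \mathbf R_I\end{bmatrix}=\mathbf 0 . \tag{3.5}
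$$

Conversely, suppose that (3.4) and (3.5) hold. Then (3.3) defines the $\mathbf A_I$ by induction on $|I|$. The two prescriptions agree on $I^0$ by (3.5), and $\mathbf A_I$ has full column rank by (3.4). This correspondence is polynomial in one direction. In the other direction it is given by the analytic formula $\mathbf L_I=\mathbf A_{I^-}^+\,\mathbf A_I|_{I^-}$ and its analogue for $\mathbf R_I$.

*Smoothness.* Let $\mathcal T_m$ be the set of families $(\mathbf L_I,\mathbf R_I)_{|I|\ge m}$ which satisfy (3.4) for $|I|\ge m$ and (3.5) for $|I|>m$. The set $\mathcal T_p$ is open in a vector space.

To pass from $\mathcal T_m$ to $\mathcal T_{m-1}$, where $m\ge3$, we add the matrices indexed by the intervals of length $m-1$. Two of them, $\mathbf L_{[1,m-1]}$ and $\mathbf R_{[p-m+2,p]}$, occur in no new equation. The others split into the *disjoint* pairs $(\mathbf R_{I^-},\mathbf L_{I^+})$ with $|I|=m$. Each pair is subject only to its own equation (3.5). By (3.4), this is a linear system of full row rank $d_{m-2}d_m$.

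Hence $\mathcal T_{m-1}$ is an open subset of an analytic vector bundle over $\mathcal T_m$. It follows that $\mathcal T_2$ is an analytic manifold, on which the equations (3.5) have independent differentials.

The families $(\mathbf A_I)$ therefore form an analytic submanifold. It is the full preimage of $\mathcal M$ under the bundle projection $(\mathbf A_I)\mapsto(\operatorname{ran}\mathbf A_I)$, so $\mathcal M$ is an analytic submanifold as well. After subtracting the changes of basis, an interval of length $m\ge2$ contributes

$$
d_m(2d_{m-1}-d_{m-2}-d_m)
$$

to the dimension. This equals $k$ for $m=k+1$ and zero otherwise. There are $p-k$ intervals of length $k+1$.

*Density.* A family is regular if the square matrices $\mathbf L_I,\mathbf R_I$ with $|I|>k$ are all nonsingular. Nonsingular pairs are dense in $\mathcal T_p$. Let $m\ge k+2$, and take a point of $\mathcal T_m$ with nonsingular matrices. The solutions of (3.5) above it are

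$$
\mathbf R_{I^-}=\mathbf Z_I\mathbf L_I^{-1},\qquad \mathbf L_{I^+}=\mathbf Z_I\mathbf R_I^{-1},
$$

with $\mathbf Z_I$ arbitrary. Nonsingular choices are dense in this fiber. By induction they are dense in $\mathcal T_{k+1}$. The projection $\mathcal T_2\to\mathcal T_{k+1}$ is open, so they are dense in $\mathcal T_2$.

*Tangent space.* Differentiating (3.1) gives (3.2). Conversely, let $\xi$ satisfy (3.2), and represent $\xi_I$ by a variation $\dot{\mathbf A}_I$, equal to zero for $|I|=1$. By (3.2), the columns of $\dot{\mathbf A}_I|_{I^-}-\dot{\mathbf A}_{I^-}\mathbf L_I$ lie in $U_{I^-}$, and similarly for $I^+$. So there are $\dot{\mathbf L}_I,\dot{\mathbf R}_I$ satisfying the linearization of (3.3). Restriction to $I^0$ shows that they satisfy the linearization of (3.5). They are therefore tangent to $\mathcal T_2$, and their image is $\xi$. $\square$

*Remark 3.1.* Configurations of nested subspaces are a classical means of resolving singularities in Schubert calculus. The space $\mathcal M$ is of the kind studied by Magyar [14] and Escobar [15], and we do not claim its smoothness as a new phenomenon. The proof above is included because we need the real points and the tangent space explicitly. $\blacksquare$

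Now define the analytic vector bundle

$$
\mathcal E=\{(U,\mathbf y)\in\mathcal M\times\mathbb R^\Omega:\ \mathbf y_j\in U_{\Omega_j}\text{ for all }j\},\qquad \pi(U,\mathbf y)=\mathbf y .
$$

Let $e=\dim\mathcal E$, and let $\mathcal E^\circ$ be the part of $\mathcal E$ above $\mathcal M^\circ$. It is open and dense, and $\pi(\mathcal E^\circ)=\mathcal V^\circ$.

Put $h(U,\mathbf y)=\frac12\|\mathbf x-\mathbf y\|_{\mathbf W}^2$. For fixed $U$, the function $h$ has a unique minimizer $\mathbf y(U)$, which we call the *fit* at $U$. It is obtained by weighted projection of each $\mathbf x_j$ onto $U_{\Omega_j}$. The extended variable projection functional is

$$
\Psi(U)=h(U,\mathbf y(U)),\qquad U\in\mathcal M .
$$

The dimensions of the $U_{\Omega_j}$ are constant, so $\Psi$ is analytic and semialgebraic on all of $\mathcal M$. For regular $\mathbf A$ we have $\Psi(U(\mathbf A))=\psi(\mathbf A)$.

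### 3.2 Lifting a partial matrix

A *lift* of $\mathbf y$ is a family $U$ with $(U,\mathbf y)\in\mathcal E$. Equivalently, $S_I(\mathbf y)\subseteq U_I$ for all $I$.

Fix $\mathbf y\in\mathcal Z$ and write $S_I=S_I(\mathbf y)$. We construct lifts by treating the intervals $I_1,I_2,\dots$ in order of nondecreasing length. Suppose that the subspaces preceding $I$ have been chosen, and let $m=|I|$. Put $K_I=\mathbb R$ if $m=1$, and otherwise

$$
K_I=\{\mathbf u\in\mathbb R^I:\ \mathbf u|_{I^-}\in U_{I^-},\ \mathbf u|_{I^+}\in U_{I^+}\}.
$$

The conditions on the next subspace are exactly

$$
S_I\subseteq U_I\subseteq K_I,\qquad \dim U_I=d_I. \tag{3.6}
$$

They can always be met. Indeed, $S_I\subseteq K_I$ by (2.1), and $\dim S_I\le d_I$ because $\mathbf y\in\mathcal Z$. For $m\ge2$, an element of $K_I$ is a pair in $U_{I^-}\times U_{I^+}$ whose two restrictions agree in $U_{I^0}$. Therefore

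$$
\dim K_I\ \ge\ 2d_{m-1}-d_{m-2}\ \ge\ d_m . \tag{3.7}
$$

The *random lift* of $\mathbf y$ is obtained by taking, at each step,

$$
U_I=S_I+\operatorname{ran}(\mathbf P_{K_I}\boldsymbol\Gamma_I), \tag{3.8}
$$

where the $\boldsymbol\Gamma_I$ are independent standard Gaussian matrices with $d_I-\dim S_I$ columns.

**Theorem 3.2.** *Let $\mathbf W$ be gap-free. For each $\mathbf y\in\mathcal Z$ there is a nonempty submanifold $\mathcal L_{\mathbf y}\subseteq\mathcal M$ of lifts of $\mathbf y$. These manifolds form a semialgebraic family and have the following properties.*

1. *For every $U\in\mathcal L_{\mathbf y}$, the rank of $D\pi(U,\mathbf y)$ is $e-\dim\mathcal L_{\mathbf y}$.*
2. *Every regular lift of $\mathbf y$ belongs to $\mathcal L_{\mathbf y}$.*
3. *The random lift belongs to $\mathcal L_{\mathbf y}$ almost surely. If a rational function of the projectors is defined on $\mathcal L_{\mathbf y}$ and is nonzero at one of its points, then it is almost surely nonzero at the random lift.*

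*Proof.* Let $\mathcal L^0$ be a single point. Given a manifold $\mathcal L^{t-1}$ of choices for the first $t-1$ subspaces, let $\mathcal G^t\subseteq\mathcal L^{t-1}$ be the set on which $\dim K_{I_t}$ takes its smallest value. This set is nonempty and open, and $K_{I_t}$ varies analytically on it.

Let $\mathcal L^t$ consist of all extensions (3.6) of the points of $\mathcal G^t$. It is a bundle of Grassmann manifolds over $\mathcal G^t$, and hence a nonempty manifold. The last of these manifolds is $\mathcal L_{\mathbf y}$. The construction is first-order in $\mathbf y$, so the family is semialgebraic by (S1).

(1) We must show that the kernel of $D\pi(U,\mathbf y)$ is the tangent space of $\mathcal L_{\mathbf y}$. It clearly contains that space. Along any curve in $\mathcal E$ we have $\mathbf y_j|_I\in U_I$ whenever $I\subseteq\Omega_j$. So a vector $(\xi,\mathbf 0)$ of the kernel satisfies (3.2) and

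$$
\xi_I(S_I)=0\qquad\text{for all }I. \tag{3.9}
$$

We prove by induction that every solution $(\xi_{I_1},\dots,\xi_{I_t})$ of (3.2) and (3.9) is tangent to $\mathcal L^t$. By the induction hypothesis, its first $t-1$ components are tangent to $\mathcal G^t$. They extend to a tangent vector of the bundle $\mathcal L^t$, which also satisfies (3.2) and (3.9). After subtracting this vector, we may assume that the first $t-1$ components vanish.

Let $I=I_t$. Equation (3.2) for $J=I^\pm$ now says that $\xi_I$ takes its values in $K_I/U_I$. Equation (3.9) says that it vanishes on $S_I$. Thus $\xi_I$ is a linear map $U_I/S_I\to K_I/U_I$. These maps are exactly the tangent vectors to the Grassmann manifold (3.6), which completes the induction.

(2) At a regular family, the restriction $U_{I^-}\to U_{I^0}$ is onto. The first inequality of (3.7) is then an equality, so $\dim K_I$ is minimal at every step.

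(3) We prove by induction that (3.8) defines a rational map without poles from a nonempty Zariski open set of matrices $(\boldsymbol\Gamma_{I_1},\dots,\boldsymbol\Gamma_{I_t})$ *onto* $\mathcal L^t$.

The space $K_{I_t}$ is the null space of a matrix depending polynomially on the previous projectors. The preimage of $\mathcal G^t$ is the set where this matrix has maximal rank. It is nonempty and Zariski open, and $\mathbf P_{K_{I_t}}$ is rational on it. The condition that (3.8) have dimension $d_{I_t}$ is also Zariski open, and every choice (3.6) is attained. This completes the induction.

Both assertions follow, because a nonzero polynomial vanishes only on a set of measure zero. $\square$

**Corollary 3.1.** *For gap-free weights, $\pi(\mathcal E)=\mathcal Z$ is the closure of both $\mathcal V^\circ$ and $\mathcal V$. For all data, $\min_{\mathcal M}\Psi=\inf\varphi$.*

*Proof.* We have $\pi(\mathcal E)\subseteq\mathcal Z$ because $S_I\subseteq U_I$, and Theorem 3.2 gives the reverse inclusion. Since $\mathcal E^\circ$ is dense in $\mathcal E$, its image $\mathcal V^\circ$ is dense in the closed set $\mathcal Z$. Both $\min\Psi$ and $\inf\varphi$ are thus half the squared distance from $\mathbf x$ to $\mathcal Z$. $\square$

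## 4 Solvability of the WLRA problem

### 4.1 Existence for almost all data

A point of $\mathcal Z\setminus\mathcal V$ can be approached only by unbounded sequences of matrices of rank at most $k$. The main theorem shows that, for almost all data, no such point is even locally optimal.

**Theorem 4.1.** *Let $\mathbf W$ be gap-free and $1\le k<p$. There is a nonzero polynomial $\Delta$ on $\mathbb R^\Omega$ such that the following hold whenever $\Delta(\mathbf x)\ne0$.*

1. *For every $\mathbf y\in\mathcal Z\setminus\mathcal V^\circ$, there is $U\in\mathcal L_{\mathbf y}$ such that $(U,\mathbf y)$ is not a stationary point of $h$ on $\mathcal E$.*
2. *Every local minimizer of $\|\mathbf x-\cdot\|_{\mathbf W}$ on $\mathcal Z$ belongs to $\mathcal V^\circ$.*
3. *Problem (P0) has a solution $\widehat{\mathbf Y}=\widehat{\mathbf A}\widehat{\mathbf B}$ with $\widehat{\mathbf A}$ regular, and all solutions agree on $\Omega$.*
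4. *Suppose also that $|\Omega_j|\ge k$ for all $j$, and that every interval of length $k+1$ is contained in $\Omega_j$ for at least $k$ indices $j$. Then the solution is unique, and every minimizing sequence of (P0) converges to it.*

*Proof.* In general, let $\mathcal E'=\mathcal E^\circ$. Under the hypotheses of (4), let $\mathcal E'$ be instead the part of $\mathcal E^\circ$ where $\dim S_I(\mathbf y)=k$ for all $I$ of length $k+1$. This condition holds for $\mathbf y=(\mathbf A\mathbf B)|_\Omega$ when $\mathbf A$ is regular and any $k$ columns of $\mathbf B$ are independent. In both cases, $\mathcal E'$ is open, dense and semialgebraic.

(1) Put $\mathcal S=\mathcal Z\setminus\pi(\mathcal E')$, which contains $\mathcal Z\setminus\mathcal V^\circ$. Split it into the finitely many nonempty semialgebraic sets

$$
\mathcal S_\kappa=\{\mathbf y\in\mathcal S:\ \dim\mathcal L_{\mathbf y}=\kappa\}.
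$$

The pairs $(U,\mathbf y)$ with $\mathbf y\in\mathcal S_\kappa$ and $U\in\mathcal L_{\mathbf y}$ lie in $\mathcal E\setminus\mathcal E'$. By (S2) and (S3),

$$
\dim\mathcal S_\kappa+\kappa\le e-1. \tag{4.1}
$$

Choose a semialgebraic selection $\sigma(\mathbf y)\in\mathcal L_{\mathbf y}$. Let $N_{\mathbf y}$ be the orthogonal complement, for $\langle\cdot,\cdot\rangle_{\mathbf W}$, of the range of $D\pi(\sigma(\mathbf y),\mathbf y)$. By Theorem 3.2(1),

$$
\dim N_{\mathbf y}=|\Omega|-e+\kappa\qquad\text{for }\mathbf y\in\mathcal S_\kappa .
$$

The point $(\sigma(\mathbf y),\mathbf y)$ is stationary for $h$ if and only if $\mathbf x\in\mathbf y+N_{\mathbf y}$. By (S2) and (4.1),

$$
\dim\bigcup_{\mathbf y\in\mathcal S_\kappa}(\mathbf y+N_{\mathbf y})\ \le\ \dim\mathcal S_\kappa+|\Omega|-e+\kappa\ \le\ |\Omega|-1 .
$$

The data having more than one nearest point in $\mathcal Z$ also form a semialgebraic set of measure zero. Indeed, the distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable.

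Let $\Delta$ be a nonzero polynomial vanishing on all these sets. If $\Delta(\mathbf x)\neq0$, assertion (1) holds for every $\mathbf y\in\mathcal S$, with $U=\sigma(\mathbf y)$.

(2) If $\mathbf y$ is a local minimizer on $\mathcal Z=\pi(\mathcal E)$, then every point of $\pi^{-1}(\mathbf y)$ is a local minimizer of $h$ on the manifold $\mathcal E$. It is therefore stationary, and so $\mathbf y\notin\mathcal S$.

(3) The closed set $\mathcal Z$ contains a unique nearest point $\widehat{\mathbf y}$ to $\mathbf x$. By the proof of (2), it lies in $\pi(\mathcal E')\subseteq\mathcal V^\circ$.

(4) For $|I|=k+1$, the space $S_I(\widehat{\mathbf y})=\operatorname{ran}\widehat{\mathbf A}|_I$ is a hyperplane of $\mathbb R^I$. Since $\widehat{\mathbf A}$ is regular, the first and last entries of its normal vector $\mathbf c_I$ are nonzero.

Let $(\mathbf Y^t)$ be a minimizing sequence. Then $\mathbf y^t=\mathbf Y^t|_\Omega$ tends to $\widehat{\mathbf y}$, by uniqueness of the nearest point. For large $t$, the space $S_I(\mathbf y^t)$ has dimension at least $k$. It is contained in $\operatorname{ran}\mathbf Y^t|_I$, which has dimension at most $k$. The two spaces are thus the same hyperplane, whose normal can be chosen so that $\mathbf c_I^t\to\mathbf c_I$.

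Every column of $\mathbf Y^t$ satisfies the recurrences

$$
(\mathbf c_I^t)^T\,\mathbf Y^t_{.j}|_I=0,\qquad |I|=k+1 .
$$

These determine the whole column, upwards and downwards, from $k$ consecutive observed entries. The coefficients and the starting values converge, and the divisors have nonzero limits. Hence $\mathbf Y^t\to\widehat{\mathbf Y}$. $\square$

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1(4), and if $\Delta(\mathbf x)\ne0$, the level set $\{\mathbf Y\in\mathbb R^{p\times n}_{\le k}:\varphi(\mathbf Y)\le\gamma\}$ is compact for some $\gamma>\min\varphi$. Moreover, the rank-constrained global minimizers of*

$$
\varphi(\mathbf Y)+\frac\lambda2\sum_{(i,j)\notin\Omega}\mathbf Y_{ij}^2
$$

*converge to $\widehat{\mathbf Y}$ as $\lambda\downarrow0$.*

*Proof.* If all these level sets were unbounded, there would be an unbounded minimizing sequence. Comparison with $\widehat{\mathbf Y}$ shows that the regularized minimizers satisfy $\varphi\le\min\varphi+O(\lambda)$, so Theorem 4.1(4) applies to them. $\square$

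*Remark 4.1.* The first assertion supplies, for these weights and data, the bounded level set sought in [1, Subsection 3.1]. The second concerns the regularization of Boumal and Absil [10], for which [1, Theorem 3.8] gives convergence of the optimal values. Note also that the proof of Theorem 4.1 works for any inner product on $\mathbb R^\Omega$, and so allows correlated errors. $\blacksquare$

### 4.2 Existence for all data

**Definition 4.1.** An *incomplete triangle of order $r$* consists of distinct rows $i_1,\dots,i_r$ and distinct columns $j_1,\dots,j_r$ such that $(i_s,j_t)\in\Omega$ whenever $s\ge t$, while $(i_s,j_t)\notin\Omega$ for at least one pair $(s,t)$.

**Theorem 4.2.** *Let $\mathbf W$ be gap-free. Problem (P0) has a solution for every $\mathbf X$ if and only if $\Omega$ contains no incomplete triangle of order $k+1$.*

*Proof.* Nearest points in $\mathcal V$ exist for all data if and only if $\mathcal V$ is closed. By Corollary 3.1, this means $\mathcal V=\mathcal Z$.

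Suppose that there is an incomplete triangle of order $k+1$. Let $\mathbf y$ equal one at the positions $(i_t,j_t)$ and zero on the rest of $\Omega$. Every completion contains a nonsingular triangular submatrix of order $k+1$, so $\mathbf y\notin\mathcal V$. A fully observed submatrix cannot contain all $k+1$ nonzero entries, so $\mathbf y\in\mathcal Z$.

Conversely, let $\mathbf y\in\mathcal Z\setminus\mathcal V$. Call a pair $(a,b)$ with $a\le b$ *admissible* if the Euclidean orthogonal complement of $S_{[a,b]}(\mathbf y)$ contains a vector whose entries in rows $a$ and $b$ are both nonzero.

We claim that there are no $p-k$ admissible pairs with distinct first indices and distinct second indices. Otherwise, extend the corresponding vectors by zeros, and let $C\subseteq\mathbb R^p$ be their span. In a nontrivial combination of these vectors, neither the smallest first index nor the largest second index involved can cancel. Hence $\dim C=p-k$.

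For the same reason, a vector of $C$ supported in $\Omega_j$ involves only pairs with $[a,b]\subseteq\Omega_j$. It is therefore orthogonal to $\mathbf y_j$. Such vectors form the orthogonal complement of $C^\perp|_{\Omega_j}$, so $\mathbf y_j\in C^\perp|_{\Omega_j}$ for all $j$. Since $\dim C^\perp=k$, this gives $\mathbf y\in\mathcal V$, a contradiction. The claim follows.

By König's theorem, the bipartite graph of admissible pairs has a vertex cover of size at most $p-k-1$. So there is a set $T_1$ of $k+1$ rows, none of which belongs to the cover as a first or as a second index. No pair $a\le b$ in $T_1$ is admissible. A subspace contained in the union of two hyperplanes lies in one of them. For each such pair, $S_{[a,b]}(\mathbf y)$ thus contains one of the coordinate vectors $\mathbf e_a,\mathbf e_b$.

For $t=1,\dots,k+1$, let $H_t$ be the smallest interval containing $T_t$. Choose an endpoint $i_t$ of $H_t$ with $\mathbf e_{i_t}\in S_{H_t}(\mathbf y)$, and put $T_{t+1}=T_t\setminus\{i_t\}$. Write

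$$
\mathbf e_{i_t}=\sum_{j:\ \Omega_j\supseteq H_t}\mathbf Q_{jt}\,\mathbf y_j|_{H_t},
$$

and set the other entries of $\mathbf Q\in\mathbb R^{n\times(k+1)}$ to zero.

Let $\mathbf Y^0$ consist of the rows $i_1,\dots,i_{k+1}$ of $\mathbf y$, with zeros at the missing positions. The matrix $\mathbf Y^0\mathbf Q$ is triangular with unit diagonal. By the Cauchy–Binet formula, some set of $k+1$ indices $j$ selects nonsingular submatrices of both $\mathbf Y^0$ and $\mathbf Q$.

Since the submatrix of $\mathbf Q$ is nonsingular, these indices can be ordered so that $\mathbf Q_{j_tt}\ne0$ for all $t$. Then $(i_s,j_t)\in\Omega$ for $s\ge t$. Since the submatrix of $\mathbf Y^0$ is nonsingular and $\mathbf y\in\mathcal Z$, it is not fully observed. We have found an incomplete triangle. $\square$

*Remark 4.2.* Triangular obstructions to exact completion were studied by Cohen, Johnson, Rodman and Woerdeman [12]. Woerdeman [13] showed that they determine the minimal rank for banded patterns. Bases with distinct first and last nonzero positions are borrowed from the trellis theory of codes [16]. $\blacksquare$

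### 4.3 Failure with one gap per column

**Theorem 4.3.** *There is a binary $17\times80$ weight matrix, in which every $\Omega_j$ is a union of at most two intervals, such that (P0) with $k=2$ has no solution for a nonempty open set of data.*

*Proof.* Take the following 40 ordered triples $(r,l,m)$ of rows, and let each be the observed set of two columns:

* $(1,2,m)$ for $3\le m\le17$;
* $(1,l,l+1)$, $(2,l,l+1)$ and $(\rho_l,l,l+1)$ for $l=5,7,9,11,13,15$, where respectively $\rho_l=3,4,3,4,17,3$;
* $(1,4,5)$, $(2,6,7)$, $(1,8,9)$, $(2,10,11)$, $(1,12,13)$, $(2,14,15)$ and $(1,16,17)$.

Each triple contains two consecutive rows, so it has at most one gap.

*Coordinates.* For a triple $\tau=(r,l,m)$, let $\mathbf D_\tau$ be the $2\times2$ block of $\mathbf y$ in rows $r,l$. When it is nonsingular, write row $m$ of the block as $(\gamma_\tau,w_\tau)\mathbf D_\tau$. The quantities $(\mathbf D_\tau,\gamma_\tau,w_\tau)$ are smooth coordinates on an open subset of $\mathbb R^\Omega$.

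On this subset, $\mathbf y\in\mathcal V$ if and only if there are vectors $\mathbf a_i=(u_i,v_i)$ such that, for every triple,

$$
\mathbf a_r,\mathbf a_l\text{ are independent},\qquad \mathbf a_m=\gamma_\tau\mathbf a_r+w_\tau\mathbf a_l . \tag{4.2}
$$

Normalize $\mathbf a_1=(1,0)$ and $\mathbf a_2=(0,1)$. The coordinates $(\gamma_\tau,w_\tau)$ of the triple $(1,2,m)$ are then $(u_m,v_m)$.

Let $\theta$ collect all the $\mathbf D_\tau$, the $w_\tau$ of the last two groups of triples, and $u_3,v_3,u_4,u_{17}$. We keep $\theta$ near the following value $\theta_0$. All the $\mathbf D_\tau$ are identity matrices. For each $l$, the three triples of the second group have $w_\tau=2,3,1$, in this order. The remaining components equal one. We write $\alpha\sim\beta$ when $\alpha$ is $\beta$ times a positive smooth function of $\theta$.

*The set $\mathcal V$ has a cuspidal edge.* Fix $l$ in the second group, with coefficients $w,w',w''$, and let $\mu_l=v_{\rho_l}/u_{\rho_l}$. Eliminating the $\gamma_\tau$ from (4.2) gives

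$$
v_{l+1}=wv_l,\qquad u_{l+1}=w'u_l,\qquad v_l=\frac{w'-w''}{w-w''}\,\mu_l\,u_l . \tag{4.3}
$$

The fraction is close to $2$. The third group gives alternately $v_m\sim v_l$ and $u_m\sim u_l$.

Put $\mu=v_4/u_4$ and $\nu=v_{17}/u_{17}$. Following the rows from 4 to 17, we obtain

$$
\begin{gathered}
v_5\sim u_5\sim u_7\sim\mu,\qquad v_7\sim v_9\sim u_9\sim u_{11}\sim\mu^2,\\
v_{11}\sim v_{13}\sim\mu^3,\qquad v_{13}\sim\nu u_{13},\qquad u_{13}\sim u_{15}\sim v_{15}\sim\nu .
\end{gathered}
$$

Thus $\nu^2=q(\theta)\mu^3$, with $q$ smooth and positive. Independence in the triple $(1,4,5)$ requires $\mu\neq0$. Therefore

$$
\mu=s^2,\qquad \nu=\sqrt{q(\theta)}\,s^3\qquad\text{for some }s\ne0 .
$$

For $i\ge3$, each $u_i$ or $v_i$ which is not part of $\theta$ is then $\sim s^2$, $s^3$, $s^4$ or $s^6$. By (4.2), each remaining $\gamma_\tau$ is an affine function of these quantities, with coefficients smooth in $\theta$. This defines a smooth map with

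$$
\mathbf y(\theta,s)=\mathbf y(\theta,0)+O(s^2). \tag{4.4}
$$

Conversely, for $s\neq0$ all the independence conditions in (4.2) hold, since the coordinates just described are nonzero and the fraction in (4.3) differs from one.

Near $\mathbf y_0=\mathbf y(\theta_0,0)$, the set $\mathcal V$ therefore consists of the points $\mathbf y(\theta,s)$ with $s\ne0$. The points with $s=0$ belong to its closure.

*An open set of data is attracted to the edge.* The function $\mu$ is smooth near $\mathbf y_0$ in $\mathbb R^\Omega$. It vanishes at $\mathbf y_0$ and has a nonzero gradient $\mathbf g$ there. Fix a small $\varepsilon>0$ and put $\mathbf x_0=\mathbf y_0-\varepsilon\mathbf g$. On the closed ball with center $\mathbf x_0$ and radius $\varepsilon\|\mathbf g\|$, we have $\mu<0$ except at $\mathbf y_0$. Hence $\mathbf y_0$ is the only nearest point to $\mathbf x_0$ in the closure of $\mathcal V$.

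Suppose that a sequence of data $\mathbf x\to\mathbf x_0$ had nearest points $\mathbf y\in\mathcal V$. Then $\mathbf y\to\mathbf y_0$, so $\mathbf y=\mathbf y(\theta,s)$ with $s\ne0$ and $s\to0$. Let $\mathbf y'=\mathbf y(\theta,0)$. By (4.4),

$$
s^2=\mu(\mathbf y)-\mu(\mathbf y')=\langle\mathbf g,\mathbf y-\mathbf y'\rangle+o(s^2).
$$

Since $\mathbf y-\mathbf x\to\varepsilon\mathbf g$, it follows that

$$
\|\mathbf y-\mathbf x\|^2-\|\mathbf y'-\mathbf x\|^2=2\langle\mathbf y-\mathbf x,\mathbf y-\mathbf y'\rangle-\|\mathbf y-\mathbf y'\|^2=2\varepsilon s^2+o(s^2)>0 .
$$

But $\mathbf y'$ lies in the closure of $\mathcal V$, which contradicts the optimality of $\mathbf y$. Thus (P0) has no solution in a neighborhood of $\mathbf x_0$. $\square$

## 5 Escaping from the barrier sets

We return to gap-free weights. By a *descent phase* we mean a procedure which leaves the stationary points of $\Psi$ fixed and takes any other $U\in\mathcal M$ to a stationary point of strictly smaller value. Since $\Psi$ is analytic on a compact manifold, the limit of its gradient flow is such a procedure, by Łojasiewicz's theorem [20].

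**Lifted variable projection algorithm.** Choose $U\in\mathcal M$, for example $U(\mathbf A_0)$ with $\mathbf A_0$ regular.

**(1)** Apply a descent phase to $U$, obtaining $\bar U$.

**(2)** Compute the fit $\mathbf y=\mathbf y(\bar U)$.

**(3)** Draw a new random lift $U$ of $\mathbf y$ by (3.8).

**(4)** If $\Psi(U)=\Psi(\bar U)$ and $U$ is stationary, return a basis $\mathbf A$ of $U_{[1,p]}$. Otherwise go to step **(1)**.

**Theorem 5.1.** *Let $\mathbf W$ be gap-free and let $\Delta(\mathbf x)\neq0$, with $\Delta$ as in Theorem 4.1. From every starting point, the algorithm never increases $\Psi$ and stops after finitely many descent phases. Almost surely, the returned matrix $\mathbf A$ is regular and $\nabla\psi(\mathbf A)=\mathbf 0$.*

*Proof.* In step (3), $U$ is a lift of $\mathbf y$, so

$$
\Psi(U)\le\tfrac12\|\mathbf x-\mathbf y\|^2_{\mathbf W}=\Psi(\bar U).
$$

If the algorithm does not stop, the next phase ends at a strictly smaller critical value. By (S4), this happens only finitely many times.

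Suppose that the test in step (4) succeeds. Equality of the values gives $\mathbf y=\mathbf y(U)$. The differential of $h$ at $(U,\mathbf y)$ then vanishes along the fiber of $\mathcal E$ over $U$. It also vanishes along the section $U\mapsto(U,\mathbf y(U))$, because $U$ is stationary for $\Psi$. So $(U,\mathbf y)$ is stationary for $h$. We condition on $\mathbf y$ and distinguish two cases.

First let $\mathbf y\notin\mathcal V^\circ$. The tangent space of $\mathcal E$ is defined by (3.2) and by the equations

$$
\dot{\mathbf y}_j+U_{\Omega_j}=\xi_{\Omega_j}(\mathbf y_j).
$$

Identify $\xi_I$ with a matrix $\boldsymbol\Xi_I$ satisfying $\boldsymbol\Xi_I=\mathbf P_{U_I}^\perp\boldsymbol\Xi_I\mathbf P_{U_I}$. These conditions form a linear system of constant rank, with coefficients polynomial in the projectors. The projection of the gradient of $h$ onto its solution space is therefore a rational function of the projectors. It is nonzero at some point of $\mathcal L_{\mathbf y}$, by Theorem 4.1(1). By Theorem 3.2(3), it is almost surely nonzero at the random lift. So the test succeeds with probability zero.

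Now let $\mathbf y\in\mathcal V^\circ$. Then $\mathcal L_{\mathbf y}$ contains a regular family, by Theorem 3.2(2). Regularity means that the product of the consecutive principal $k\times k$ minors of $\mathbf P_{U_{[1,p]}}$ is nonzero. By Theorem 3.2(3), the random lift is almost surely regular.

Almost surely, the algorithm thus stops at a regular stationary point $U(\mathbf A)$. Near $\mathbf A$ we have $\psi=\Psi\circ U$, which gives $\nabla\psi(\mathbf A)=\mathbf 0$. $\square$

*Remark 5.1.* The random lift also detects the barriers. Almost surely, it is regular exactly when the current fit belongs to $\mathcal V^\circ$. If it is not regular, no regular factorization reproduces this fit. In that case, for $\Delta(\mathbf x)\neq0$, the same lift almost surely has either a smaller cost or a nonzero gradient. $\blacksquare$

## 6 Conclusions and discussion

For gap-free weights, the WLRA problem is solvable for almost all data at every rank, and the patterns for which it is always solvable have a combinatorial description. The discontinuities of the variable projection functional come from representing a fit by a single subspace. They disappear when each interval of rows carries its own subspace, and this requires no penalty and leaves the infimum unchanged. Theorem 4.3 shows that interrupted records can behave differently: the solution itself may be missing for an open set of data.

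Theorem 5.1 is a qualitative statement in exact arithmetic. Each descent phase is a limit, and the lift uses exact ranks. We give no useful bound on the number of phases, and the point returned is stationary but need not be a global minimizer. A practical implementation would need numerical rank decisions in (3.8) and economical charts for $\mathcal M$. The residual $\mathbf x-\mathbf y(U)$ is analytic and the tangent space is given by (3.2), so the damped second-order methods of [1] are natural candidates for the descent phases.
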